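# Limits of Offline Iteration Certification for Accelerated Dual Gradient Projection in Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how tightly the accelerated dual gradient-projection algorithm can be certified offline. It considers linear regulation problems with bounded polyhedral state-input constraints, scaled to unit right-hand sides. Let $s$ be the input length, $N$ the horizon, $m$ the number of constraints, and $\delta>0$ any small constant. We prove that: 1) for one fixed stable plant with two states, three inputs and fixed weights, it is NP-hard to approximate the uniform bound on the multipliers within a factor $2^{s^{1-\delta}}$, and this takes time $s^{\Omega(N)}$ under the exponential time hypothesis; the same holds for the worst-case iteration count when the tolerance is given in binary; 2) for the multiplier bound, a factor $2^{O(s)}$ is attainable in polynomial time, and a factor $\sqrt m$ is attainable in time $s^{O(N)}$ for a fixed number of inputs and in polynomial time for one state; and 3) when the dimensions may grow, it is strongly NP-hard to tell whether tolerance $\varepsilon$ takes at most $\varepsilon^{-\delta}$ or more than $\varepsilon^{\delta-1}$ iterations, in a class where $\sqrt8/\varepsilon$ always suffice.**

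***Index Terms*—Complexity certification, computational complexity, optimization algorithms, predictive control for linear systems.**

## I. Introduction

A model predictive control (MPC) law that runs under a hard deadline needs an iteration bound valid for every feasible initial state. Patrinos and Bemporad [1] gave such a bound for their accelerated dual gradient-projection algorithm (GPAD). About $\sqrt{8L\Delta/\varepsilon}$ iterations reduce the constraint violation to $\varepsilon$. Here $L$ is the Lipschitz constant of the dual gradient and $\Delta$ is a *uniform dual bound* (UDB), that is, a bound on the smallest optimal multiplier that holds for all feasible states.

Two kinds of UDB are proposed in [1]. Those based on Slater's condition can be cheap, but they were loose by orders of magnitude in the reported experiments. Those based on complementarity conditions were tight, but they require global optimization. Related bounds appear in [2], [3]. Exact certification methods rely on partitioning the parameter space [4] or on mixed-integer programming [5].

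One may hope for a certificate that is both cheap and tight, especially for small plants. The initial state then ranges over a low-dimensional set, the value function is convex, and each quadratic program (QP) has a narrow band structure.

The closest negative results concern unstructured problems. Kleinert *et al.* [6] showed that validating bounds on dual variables is hard in bilevel linear programming. Buchheim [7] observed that exponentially large valid bounds can be computed efficiently there. Li, Liu and You [8] recently proved APX-hardness of computing Lipschitz constants for general multi-parametric QPs. To our knowledge, no earlier result gives exponential inapproximability of a UDB, or hardness for a time-invariant plant with fixed numbers of states and inputs.

In this paper we show that two states already rule out a cheap and tight certificate, unless P = NP (Theorem 7). For the UDB, the lower bound is nearly matched in approximation ratio and in running time, and it is sharp in the number of states (Proposition 4 and Theorem 6). It extends to the true iteration count, because the bound of [1] is tight up to a factor $O(m^{1/4})$ on every instance at high accuracy (Lemma 3). The two-state instances use mixed state-input constraints with long coefficients. A second construction (Theorem 10) uses only small numbers, at the price of growing dimension.

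## II. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, transposition is written $'$, and $[\cdot]_+$ is the componentwise positive part. The symbol $\mathbf 1$ stands for a vector of ones.

We use the standard size bounds that Cramer's rule gives for rational linear systems and polyhedra [9]. We also use the polynomial-time solvability of linear programs (LPs) and convex QPs [9], [10]. The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT on $q$ variables cannot be decided in time $O(2^{cq})$ [11].

## III. Basic Setup

We consider regulation problems with the scaling used for certification in [1, Sec. VII]:

$$
\begin{aligned}
V^\star(p)=\min\ &\tfrac12\sum_{k=0}^{N-1}(x_k'Qx_k+u_k'Ru_k)+\tfrac12x_N'Q_Nx_N\\
\text{s.t. }&x_0=p,\quad x_{k+1}=Ax_k+Bu_k,\\
&Fx_k+Gu_k\le\mathbf 1\ \ (0\le k<N),\quad F_Nx_N\le\mathbf 1,
\end{aligned}\tag{1}
$$

where $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, $Q,Q_N\succeq0$ and $R\succ0$. Throughout, the data are rational and the set of feasible trajectories, taken over all $p$, is bounded. The *size* $s$ is $N$ times the bit length of the data. The set $\mathcal P$ of feasible initial states is a polytope with the origin in its interior.

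Let $z$ collect the states and inputs, and let $\mathcal Z(p)$ be the set defined by the equality constraints. Write $V(z)$ for the cost, $g(z)\le0$ for the $m$ inequalities, and $\mathcal L(z,y)=V(z)+y'g(z)$. The dual function has the form

$$
\Psi(p,y)=\min_{z\in\mathcal Z(p)}\mathcal L(z,y)=\Psi(p,0)+y'(Dp-\mathbf 1)-\tfrac12y'Hy,\tag{2}
$$

where $H\succeq0$ has rank at most $Nn_u$. Put $L=\|H\|$. With $\mathcal Y^\star(p)$ the set of dual optimal solutions, define

$$
\Delta(p)=\min_{y\in\mathcal Y^\star(p)}\|y\|,\qquad \Delta^\star=\sup_{p\in\mathcal P}\Delta(p).\tag{3}
$$

We omit $p$ when it is fixed. GPAD starts from $y_{(0)}=y_{(-1)}=0$ and iterates

$$
\begin{aligned}
w_{(\nu)}&=y_{(\nu)}+\theta_\nu(\theta_{\nu-1}^{-1}-1)(y_{(\nu)}-y_{(\nu-1)}),\\
z_{(\nu)}&=\arg\min_{z\in\mathcal Z(p)}\mathcal L(z,w_{(\nu)}),\qquad
y_{(\nu+1)}=[w_{(\nu)}+g(z_{(\nu)})/L]_+ .
\end{aligned}\tag{4}
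$$

Here $\theta_{-1}=\theta_0=1$, and $\theta_{\nu+1}>0$ solves $\theta_{\nu+1}^{-2}-\theta_{\nu+1}^{-1}=\theta_\nu^{-2}$. Thus $\sum_{i=0}^\nu\theta_i^{-1}=\theta_\nu^{-2}$ and $(\nu+2)/2\le\theta_\nu^{-1}\le\nu+1$. The output $\bar z_{(\nu)}=\theta_\nu^2\sum_{i=0}^\nu\theta_i^{-1}z_{(i)}$ never costs more than $V^\star$ [1, Cor. 6], so only feasibility has to be certified.

*Definition 1:* Let $\nu^\star(\varepsilon)$ be the least nonnegative integer such that $\|[g(\bar z_{(\nu)})]_+\|_\infty\le\varepsilon$ for all $\nu\ge\nu^\star(\varepsilon)$ and all $p\in\mathcal P$. A *UDB with ratio $\rho$* is a number in $[\Delta^\star,\rho\Delta^\star]$. An *iteration bound with ratio $\rho$* is a number in $[\nu^\star(\varepsilon),\rho(\nu^\star(\varepsilon)+1)]$.

In this notation, [1, Th. 4] gives

$$
\nu^\star(\varepsilon)+1\le\max\{1,\sqrt{8L\Delta^\star/\varepsilon}\}.\tag{5}
$$

## IV. Iteration Counts and Multipliers

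Set $v_{(0)}=0$ and $v_{(\nu+1)}=y_{(\nu)}+\theta_\nu^{-1}(y_{(\nu+1)}-y_{(\nu)})$. Then

$$
y_{(\nu+1)}=\theta_\nu^2\sum_{i=0}^\nu\theta_i^{-1}v_{(i+1)},\qquad w_{(\nu)}=(1-\theta_\nu)y_{(\nu)}+\theta_\nu v_{(\nu)}.\tag{6}
$$

Combining [1, Lem. 2] with [1, Eq. (17)] gives, for all $y\ge0$,

$$
\mathcal L(\bar z_{(\nu)},y)-\Psi(y_{(\nu+1)})+\tfrac{L\theta_\nu^2}{2}\|y-v_{(\nu+1)}\|^2\le\tfrac{L\theta_\nu^2}{2}\|y\|^2.\tag{7}
$$

*Lemma 2:* For every $p\in\mathcal P$ and $\nu\ge0$,

$$
\|v_{(\nu+1)}\|\le2\Delta(p),\tag{8a}
$$

$$
V^\star-\Psi(y_{(\nu+1)})+\tfrac{L\theta_\nu^2}{2}\|v_{(\nu+1)}\|^2\le\min\{V^\star,\ \Delta(p)\|[g(\bar z_{(\nu)})]_+\|\},\tag{8b}
$$

$$
\|[g(\bar z_{(\nu)})]_+\|\le\sqrt{8LV^\star}/(\nu+2).\tag{8c}
$$

*Proof:* Let $y^\star$ be the dual solution of least norm. We have $\mathcal L(\bar z_{(\nu)},y^\star)\ge V^\star\ge\Psi(y_{(\nu+1)})$, so $y=y^\star$ in (7) gives (8a).

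Taking $y=0$ bounds the left side of (8b) by $V^\star-V(\bar z_{(\nu)})$. This is at most $V^\star$ because $V\ge0$, and it is at most $y^{\star\prime}g(\bar z_{(\nu)})$ by the inequality above. Finally, $y=[g(\bar z_{(\nu)})]_+/(L\theta_\nu^2)$ gives (8c). ∎

Inequality (8c) is an iteration bound that needs no multipliers. The next lemma is a converse to (5).

*Lemma 3:* Let $p\in\mathcal P$ and $\Delta(p)>0$. There is an $\varepsilon_0>0$ such that

$$
6\nu^\star(\varepsilon)+1\ge\frac16\sqrt{\frac{L\Delta(p)}{\sqrt m\,\varepsilon}}\qquad(0<\varepsilon\le\varepsilon_0).\tag{9}
$$

Suppose that (1) has at most $d$ variables and constraints, and that all entries of the data and of $p$ are rationals of at most $b$ bits. Then one can take $\varepsilon_0=2^{-d^cb}$, with an absolute constant $c$.

*Proof:* See Appendix A. ∎

## V. Computable Uniform Dual Bounds

### A. UDB Based on Encoding Length

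The first bound uses the same kind of size estimate as [7].

*Proposition 4:* One has $\Delta^\star\le2^{O(s)}$, and a UDB with ratio $2^{O(s)}$ can be computed in polynomial time.

*Proof:* Feasible trajectories form a polytope of encoding length $O(s)$, so $\|\nabla V\|\le2^{O(s)}$ on it. At an optimum, $-\nabla V$ is a combination of equality normals and active inequality normals, with nonnegative coefficients on the latter. By Carathéodory's theorem the normals used can be taken linearly independent. Cramer's rule then bounds the coefficients by $2^{O(s)}$.

For each $i$, maximize $(Dp-\mathbf 1)_i$ over $\mathcal P$. This is an LP of size $O(s)$ once the unconstrained optimum is described by its sparse optimality equations. If no value is positive, then $\Delta^\star=0$ and we return zero.

Otherwise some value is at least $2^{-O(s)}$. Since $Dp-\mathbf 1\le Hy$ for $y\in\mathcal Y^\star(p)$ and $L\le2^{O(s)}$, we get $\Delta^\star\ge2^{-O(s)}$. In this case we return the upper bound. ∎

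### B. UDB Based on a Boundary Principle

The simulations in [1, Sec. VII-B] found the largest multipliers on the boundary of $\mathcal P$. For (1), this is always so in the 1-norm.

*Lemma 5:* Let $p\in\mathcal P$ and $0<t<1$. Then $\|\tilde y\|_1\le t\|y\|_1$ for every $y\in\mathcal Y^\star(p)$ and every $\tilde y\in\mathcal Y^\star(tp)$.

*Proof:* Put $f(v)=v'Dp-\frac12v'Hv$. By (2), $y$ maximizes $f(v)-\mathbf 1'v$ over $v\ge0$, and $\tilde y/t$ maximizes $f(v)-t^{-1}\mathbf 1'v$. Adding the two optimality inequalities gives $(t^{-1}-1)(\mathbf 1'y-\mathbf 1'\tilde y/t)\ge0$. ∎

*Theorem 6:* A UDB with ratio $\sqrt m$ can be computed in time $(m+1)^{Nn_u}s^{O(1)}$. If $n_x=1$, it can be computed in polynomial time.

*Proof:* We compute $\Delta_1=\sup_{p\in\mathcal P}\min_{y\in\mathcal Y^\star(p)}\|y\|_1$, which lies in $[\Delta^\star,\sqrt m\Delta^\star]$.

If $n_x=1$, Lemma 5 reduces the supremum to the two endpoints of $\mathcal P$. Each endpoint is found by an LP, and the value there by a QP followed by an LP.

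In general, for an index set $I$ with $|I|\le Nn_u$, let $\mathcal K_I$ be the polyhedron of pairs $(p,y)$ such that $y\ge0$ is supported in $I$ and $Hy\ge Dp-\mathbf 1$, with equality on $I$. All such pairs satisfy $y\in\mathcal Y^\star(p)$. Call $I$ *admissible* if $\mathcal K_I$ contains a pair with $p\in\operatorname{int}\mathcal P$. Interior states are exactly those with a strictly feasible trajectory, so one LP decides admissibility. It suffices to show that

$$
\Delta_1=\max_{I\text{ admissible}}\ \max_{(p,y)\in\mathcal K_I}\mathbf 1'y .
$$

By Lemma 5, every multiplier at an interior state has 1-norm at most $\Delta_1$. Pairs with interior $p$ are dense in an admissible $\mathcal K_I$, which proves "$\ge$".

Conversely, fix $p\in\mathcal P$. Since $\operatorname{rank}H\le Nn_u$, each $\mathcal Y^\star(tp)$ with $0<t<1$ contains a vector $y_t$ with at most $Nn_u$ nonzero entries. Its support is admissible. The vectors $y_t$ are bounded, and any accumulation point as $t\uparrow1$ lies in $\mathcal Y^\star(p)$. This proves "$\le$". ∎

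## VI. Hardness of Certification With Two States

Fix once and for all

$$
A=\begin{bmatrix}0&0\\0&-\frac12\end{bmatrix},\quad
B=\begin{bmatrix}1&-1&0\\0&0&1\end{bmatrix},\quad
Q=I,\quad R=I,\quad
Q_N=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\tag{10}
$$

and $F_N=[1\ \ 0]$. Only $F$, $G$ and $N$ vary.

*Theorem 7:* Let $\delta\in(0,1)$. For problems (1) with the data (10), consider either of two tasks:

- compute a UDB with ratio $2^{s^{1-\delta}}$;
- compute an iteration bound with ratio $2^{s^{1-\delta}}$, where $\varepsilon$ is given in binary and its length is included in $s$.

Each task is NP-hard. Under ETH, there is a $c=c(\delta)>0$ such that, for every sufficiently large fixed $N$, neither task can be solved in time $O(s^{cN})$.

In the construction, the first state decodes a list of choices from its initial value, and the second state is multiplied by one factor for each choice. The *sensitivity* of the cost to the second state is then, up to small terms, a parabola in the product of these factors. It is negative only if the product equals a prescribed target. An almost redundant constraint turns this sign into an arbitrarily large multiplier.

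The decoder realizes a piecewise affine map as a difference of convex functions, as in inverse parametric optimization [12]. Folding maps in parametric QPs also appear in [8].

### A. Construction

We are given an integer $n\ge1$, a squarefree integer $T$, and divisors $2\le P_1<\dots<P_J$ of $T$. The instance is *positive* if $T$ is a product of $n$ of the $P_j$, and *negative* otherwise. Allowing repeated factors makes no difference, since $T$ is squarefree. Note that $J\le T$. Define

$$
\begin{gathered}
N=n+1,\qquad K=64T^2,\qquad r_1=\frac1{4TK^n},\qquad M=\frac3{r_1},\\
W=\frac{1/4-8/K}{r_1},\qquad \sigma_j=KP_j,\qquad
\phi_j(\xi)=\sum_{i=1}^j\Big(\xi-\frac{M^i}2\Big).
\end{gathered}\tag{11}
$$

In particular $Kr_1\le1$, $W\ge2$ and $M\ge768J^3$.

Write $x=(\xi,\zeta)$ and $u=(\alpha,\beta,\gamma)$. The dynamics are $\xi^+=\alpha-\beta$ and $\zeta^+=\gamma-\zeta/2$, and the terminal constraint is $\xi_N\le1$. For a parameter $\eta\in(0,1]$, the stage constraints are

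$$
\beta\ge\phi_j(\xi),\qquad \alpha\ge\phi_j(\xi)+\tfrac2M(\xi-M^j)\qquad(1\le j\le J+1),\tag{12a}
$$

$$
\zeta^+\le\sigma_j\zeta+M^{-j-1}(\xi+1)\qquad(1\le j\le J),\tag{12b}
$$

$$
\xi\ge-1,\qquad \xi,\alpha,\beta\le M^{J+2},\qquad -1\le\zeta\le W,\qquad -r_1\le\zeta^+\le1,\tag{12c}
$$

$$
\zeta+\eta(\zeta^+-r_1)\le W.\tag{12d}
$$

The origin satisfies every row strictly, so positive row scalings bring (12) to the form (1). The feasible trajectories are bounded. The *base problem* is obtained by deleting (12d), and it does not depend on $\eta$.

We use $\alpha_k,\beta_k,\zeta_{k+1}$, for $0\le k\le n$, as free variables. The partial derivatives $V_k=\partial V/\partial\zeta_k$ are

$$
V_k=\tfrac94\zeta_k+\tfrac12(\zeta_{k-1}+\zeta_{k+1})\quad(1\le k\le n),\qquad
V_N=2\zeta_N+\tfrac12\zeta_n-\xi_N.\tag{13}
$$

### B. Negative and Positive Instances

*Lemma 8:* If the instance is negative, every optimal trajectory of the base problem satisfies (12d) at all times. Hence $\Delta^\star$ is at most its value for the base problem.

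*Proof:* Since $\zeta^+\le1$, row (12d) holds whenever $\zeta\le W-1$. In particular it holds at all times $k\ge1$. A violation at time zero requires $\zeta_0>W-1$ and $\zeta_1>r_1$. We assume both and construct a feasible descent direction.

Let $h$ be the first time in $\{1,\dots,n\}$ at which no row (12b) is active, and let $h=N$ if there is no such time. For $1\le k<h$, let $j_k$ be the largest index active at time $k$, and put $r_{k+1}=\sigma_{j_k}r_k$. Since $\xi_k\ge-1$, we have $\zeta_{k+1}\ge\sigma_{j_k}\zeta_k$. Therefore

$$
\zeta_k\ge r_k\ge r_1\qquad(1\le k\le h).
$$

Replace $\zeta_k$ by $\zeta_k-tr_k$ for $1\le k\le h$, and keep the other free variables fixed. This is feasible for small $t>0$:

- at time zero, the rows (12b) only gain slack;
- at times $1\le k<h$, every active row (12b) has slope at most $\sigma_{j_k}$;
- at time $h\le n$, no row (12b) is active;
- the lower bounds on the modified variables are inactive.

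The cost changes by $-tS+O(t^2)$, where $S=\sum_{k=1}^hr_kV_k$. By (13) and $\zeta_{k+1}\ge-r_1$, we have $V_k>0$ for $k\le\min\{h,n\}$, and also $V_1\ge\zeta_0/2$. If $h\le n$, it follows that $S>0$.

If $h=N$, then $r_N=\Pi/(4T)$, where $\Pi=P_{j_1}\cdots P_{j_n}$ is an integer different from $T$. Using $\xi_N\le1$,

$$
r_NV_N\ge r_N(2r_N-1)=\frac{(\Pi-T)^2}{8T^2}-\frac18\ge\frac8K-\frac18 .
$$

Moreover,

$$
r_1V_1\ge\frac{r_1(W-1)}2=\frac18-\frac4K-\frac{r_1}2 .
$$

Hence $S\ge4/K-r_1/2>0$. Both cases contradict optimality.

The multipliers of the base problem, extended by zeros, are therefore optimal for the full problem. ∎

*Lemma 9:* If the instance is positive, there is a $p\in\mathcal P$ with $\Delta(p)\ge1/\eta$. This state is independent of $\eta$ and has bit length polynomial in $n$, $J$ and $\log T$.

*Proof:* See Appendix B. ∎

### C. Proof of Theorem 7

We reduce from one-in-three SAT, which is NP-complete [13]. The reduction combines the usual encoding of sets by primes with the grouping of variables used in [14].

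Split the $q$ variables of a formula into $n$ blocks of size at most $\lceil q/n\rceil$. Assign the first primes to the blocks and clauses, one to each, and let $T$ be their product. Consider any assignment to a block that makes at most one literal true in each clause. To it we associate the block's prime, multiplied by the primes of the clauses it satisfies. Let $P_1<\dots<P_J$ be the distinct numbers obtained.

The resulting instance is positive exactly when the formula has a one-in-three assignment. Put $\ell=n+J+\lceil\log_2T\rceil$, so that $\ell\le q^{O(1)}2^{q/n}$.

Take $\eta=2^{-b}$ with an integer $b\ge1$. There is an absolute constant $a$ such that, with $\Lambda=\ell^a$, the following hold for every $b$:

- Problem (1) has size at most $\Lambda b$, and $m\le\Lambda$.
- We have $2^{-\Lambda}\le L\le2^\Lambda$. Indeed, all rows are bounded uniformly in $\eta$, and the upper bound on $\alpha$ gives a positive diagonal entry of $H$ that is independent of $\eta$.
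- In the negative case $\Delta^\star\le2^\Lambda$, by Lemma 8 and Proposition 4 applied to the base problem.
- In the positive case $\Delta(p)\ge2^b$ at the state of Lemma 9, and (9) holds there with $\varepsilon=2^{-\Lambda b}$.

Choose $b=(16\Lambda)^{\lceil1/\delta\rceil}$. Even with $\varepsilon$ included we have $s\le3\Lambda b$. Thus $s^{1-\delta}\le3b/16$ and $\Lambda\le b/16$.

A UDB with the stated ratio is at most $2^{b/4}$ in the negative case and at least $2^b$ in the positive case. By (5) and (9), an iteration bound $\hat\nu$ with that ratio satisfies, in the two cases respectively,

$$
\hat\nu\le3\cdot2^{b/4}\varepsilon^{-1/2},\qquad\quad
6\hat\nu+1\ge\tfrac16\,2^{7b/16}\varepsilon^{-1/2}.
$$

These ranges are disjoint once $b$ exceeds an absolute constant. Either output therefore decides the formula. For $n=q$ the reduction is polynomial, which proves NP-hardness.

Now assume ETH. By sparsification [11] and the standard linear-size reduction from 3-SAT, there is a $\kappa>0$ such that one-in-three SAT has no $O(2^{\kappa q})$ algorithm; see [14].

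For fixed $n$, both the size of our problem and the time to construct it are at most $q^{O(1)}2^{a'q/n}$, where $a'$ depends only on $\delta$. An $O(s^{cN})$ algorithm would decide the formula in time $q^{O(1)}(2^{a'q/n}+2^{2a'cq})$. This is impossible when $c=\kappa/(4a')$ and $n\ge2a'/\kappa$. ∎

*Remark 1:* The gap in the UDB can be made to survive scaling by the diagonal of $H$, a preconditioner of the kind suggested in [1, Sec. VIII]. Add a fourth input $\omega$, with unit weight and a zero column in $B$. Replace (12d) by the two rows $\zeta+\eta(\zeta^+-r_1)\pm\omega\le W$. Then $\omega=0$ at the optimum, Lemma 8 is unchanged, and the proof of Lemma 9 bounds the sum of the two multipliers below by $1/\eta$. The corresponding diagonal entries of $H$ are at least $(W+1)^{-2}$ for every $\eta$.

## VII. Hardness of Certification With Small Numbers

Theorem 7 uses an exponentially small tolerance. We now let the dimensions grow and keep all numbers small. Call (1) *well scaled* if $LV^\star(p)\le1$ on $\mathcal P$. By (8c), such problems satisfy $\nu^\star(\varepsilon)\le\sqrt8/\varepsilon$. The next result shows that, unless P = NP, no polynomial-time certificate can be guaranteed to improve this exponent, even on problems where GPAD is much faster.

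*Theorem 10:* Let $\delta\in(0,1/2)$. For well-scaled problems with $N=1$ and unrestricted $n_x,n_u$, it is NP-hard to distinguish between:

1. $\sqrt{8L\Delta^\star/\varepsilon}\le\varepsilon^{-\delta}$, so that $\nu^\star(\varepsilon)\le\varepsilon^{-\delta}$;
2. for some $p\in\mathcal P$, both $z_{(\nu)}$ and $\bar z_{(\nu)}$ violate a constraint by more than $\varepsilon$ for every $\nu\le\varepsilon^{\delta-1}$.

This remains true when all numerators and denominators, including those of $\varepsilon$, are written in unary.

*Proof:* We reduce from unweighted MAX-CUT [13]. Given a graph with $E\ge10$ edges and a target $1\le C\le E$, put $\varepsilon=E^{-\lceil5/\delta\rceil}$ and $a=5E\varepsilon$. Then $a\le E^{-2}$.

The state consists of one variable $\chi_i$ per vertex and a scalar $h$, all constrained to $[-1,1]$. The inputs are $u^0$ and one variable $u^e$ per edge. Take $R=I$ and $Q=Q_N=0$, with no terminal constraint, so that $A$ and $B$ play no role. Impose $u^0\le1$ and

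$$
h\pm\tfrac a2(\chi_i-\chi_j)-u^e\le1\qquad(e=\{i,j\}),\tag{14a}
$$

$$
(1-a(C-1))h+\sum_eu^e-E^2a\,u^0\le1.\tag{14b}
$$

Here $H=GG'$, so $2\le L\le E+3$. For every state in the box, the choice

$$
u^e=\big[\tfrac a2|\chi_i-\chi_j|-(1-h)\big]_+,\qquad u^0=1/E
$$

is feasible. Hence $V^\star\le\frac12(Ea^2+E^{-2})\le E^{-2}$, and the problem is well scaled.

Suppose that every cut has fewer than $C$ edges. The convex function $\frac12\sum_e|\chi_i-\chi_j|$ attains its maximum over the box at a vertex, so it is at most $C-1$. The same values $u^e$ are then feasible with $u^0=0$. They are optimal, with multiplier $u^e$ on one of the rows (14a) for each edge. Thus $\Delta^\star\le a\sqrt E$, and

$$
\sqrt{8L\Delta^\star/\varepsilon}\le9E^{5/4}\le\varepsilon^{-\delta}.
$$

Suppose instead that a sign vector $\chi$ cuts at least $C$ edges, and take $h=1$. Add the residual of (14b) and, for each edge, the larger residual in (14a). For any input, these $E+1$ residuals sum to at least $a(1-E^2u^0)$.

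By (6) and (8b), $\|w_{(\nu)}\|\le\nu\sqrt{2V^\star/L}\le\nu/E$. As long as the multiplier of $u^0\le1$ has remained zero, the iterate $z_{(\nu)}$ therefore has $u^0\le Ea\nu$. By induction, that multiplier stays zero and $u^0\le1/(2E^2)$ for all $\nu\le1/(2E^3a)$. The averages satisfy the same bound on $u^0$.

For these $\nu$, some residual is at least $a/(2E+2)>\varepsilon$. Finally,

$$
\frac1{2E^3a}=\frac1{10E^4\varepsilon}\ge\varepsilon^{\delta-1}.\qquad∎
$$

## VIII. Conclusions and Future Work

At high accuracy, the iteration bound of [1] with the exact UDB is tight up to a factor $O(m^{1/4})$. Evaluating it even very roughly is NP-hard for a fixed two-state plant.For the regulation problems studied here, one state is the largest dimension in which a tight UDB can always be computed in polynomial time, unless P = NP. With two states and three inputs, enumeration of active sets is optimal under ETH, up to a constant in the exponent.

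These are worst-case statements, and they do not conflict with the success of global solvers on the examples of [1]. The constructions use general mixed state-input constraints. The complexity remains open for two-state plants with one or two inputs, and for box constraints in fixed dimension.

## Appendix A

*Proof of Lemma 3:* Write $\Delta=\Delta(p)$, and let $(z^\star,y^\star)$ be an optimal pair with $\|y^\star\|=\Delta$. For $y\ge0$, the dual gap is a sum of two nonnegative terms:

$$
e=V^\star-\Psi(y)=\tfrac12(y-y^\star)'H(y-y^\star)-g(z^\star)'y .
$$

Hence $\mathcal Y^\star=\{y\ge0: Hy=Hy^\star,\ g(z^\star)'y=0\}$. Hoffman's error bound for linear systems [15] gives

$$
\operatorname{dist}(y,\mathcal Y^\star)\le C_H(\sqrt{2Le}+e).
$$

So there is an $e_0>0$ such that $e\le e_0$ implies $\|y\|\ge\Delta/2$. Put $\varepsilon_0=e_0/(\sqrt m\Delta)$. For rational $p$, the matrix $H$ and the vectors $z^\star,y^\star$ have $d^{O(1)}b$ bits, and Cramer's rule gives $C_H\le2^{d^{O(1)}b}$. This proves the claim about the size of $\varepsilon_0$.

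Let $\varepsilon\le\varepsilon_0$ and $k=\nu^\star(\varepsilon)$. For $i\ge k$, the right side of (8b) is at most $\sqrt m\Delta\varepsilon\le e_0$. Therefore

$$
\|y_{(i+1)}\|\ge\Delta/2,\qquad \|v_{(i+1)}\|\le(i+1)\sqrt{2\sqrt m\Delta\varepsilon/L}.
$$

Apply (6) with $\nu=6k$. The terms with $i<k$ have total weight at most $4k^2/(6k+2)^2\le1/9$, and (8a) bounds each of them. It follows that

$$
\frac\Delta2\le\frac{2\Delta}9+(6k+1)\sqrt{2\sqrt m\Delta\varepsilon/L}.
$$

Since $5/(18\sqrt2)>1/6$, this gives (9). ∎

## Appendix B

*Proof of Lemma 9:* Let $P_{j_1}\cdots P_{j_n}=T$ with $j_1>\dots>j_n$, and put $j_0=J+1$. We construct a trajectory, verify that it is optimal, and then bound every optimal multiplier from below.

*Step 1: The first state.* Set $\xi_N=1$. For $k=n,\dots,0$, set

$$
\xi_k=M^{j_k}+\tfrac M2\xi_{k+1},\qquad \beta_k=\phi_{j_k}(\xi_k),\qquad \alpha_k=\beta_k+\xi_{k+1}.
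$$

Backward induction gives

$$
M^{j_k}\le\xi_k\le2M^{j_k},\qquad \tfrac12M^{j_k}\le\beta_k\le\alpha_k\le2j_kM^{j_k}.\tag{15}
$$

Both rows (12a) with index $j_k$ hold with equality. When the index rises from $j-1$ to $j$, the right sides of (12a) change by $\xi-M^j/2$ and by $\xi-M^j/2-2M^{j-1}+2M^{j-2}$. Both changes are positive for $\xi\ge M^j$ and negative for $\xi\le2M^{j-1}$. So $j_k$ maximizes both right sides at $\xi_k$, and all rows (12a) hold.

*Step 2: The second state.* Set $\zeta_0=W$ and $\zeta_1=r_1$. For $1\le k\le n$, set

$$
\zeta_{k+1}=\sigma_{j_k}\zeta_k+M^{-j_k-1}(\xi_k+1),\qquad r_{k+1}=\sigma_{j_k}r_k .
$$

The additive term lies in $[0,r_1]$, and $r_1/r_{k+1}\le K^{-k}$. Hence, for $1\le k\le N$,

$$
r_k\le\zeta_k\le(1+2/K)r_k\le\tfrac12,\qquad r_N=\tfrac14,\qquad \sum_{i=1}^nr_i\le\frac1{2K}.\tag{16}
$$

At a time $k\ge1$, the rows (12b) with $j\ne j_k$ are strictly satisfied. For $j>j_k$, the right side exceeds $\sigma_{j_k}\zeta_k+Kr_1$. For $j<j_k$, it exceeds $1$. At time zero, all rows (12b) are strictly satisfied.

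The bounds (12c) hold, and (12d) is active at time zero only. The trajectory is thus feasible for $p=(\xi_0,W)$.

*Step 3: Stationarity in $\zeta$.* Define $\Gamma_k=-\sum_{i=k+1}^Nr_iV_i$. By (13) and (16),

$$
-\tfrac18\le r_NV_N\le-\tfrac18+\tfrac1K,\qquad 0\le V_1-\tfrac W2\le2,\qquad 0\le V_i\le2\quad(2\le i\le n).
$$

Since $r_1W/2=1/8-4/K$, it follows that

$$
\tfrac18-\tfrac2K\le\Gamma_k\le\tfrac18\quad(1\le k\le n),\qquad \Gamma_0\ge\tfrac2K.\tag{17}
$$

We assign multipliers to the unscaled rows (12). Put $\rho_k=\Gamma_k/r_{k+1}>0$. Give weight $\rho_k$ to the active row (12b) at each time $k\ge1$, and weight $\rho_0/\eta$ to (12d) at time zero. Stationarity in $\zeta_{k+1}$ reads

$$
V_{k+1}+\rho_k-\sigma_{j_{k+1}}\rho_{k+1}=0,
$$

with the last term absent for $k=n$. It holds by the definition of $\Gamma_k$. Note also that $\rho_k\le M$ for $k\ge1$.

*Step 4: Stationarity in $\alpha$ and $\beta$.* Give weights $\mu_k^\alpha,\mu_k^\beta$ to the two active rows (12a), and weight zero to all remaining rows. Stationarity holds if

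$$
\mu_k^\alpha=\alpha_k+\lambda_{k+1},\qquad \mu_k^\beta=\beta_k-\lambda_{k+1},
$$

where $\lambda_N=2\xi_N-\zeta_N$ and, for $1\le k\le n$,

$$
\lambda_k=\xi_k+(j_k+2/M)\mu_k^\alpha+j_k\mu_k^\beta-\rho_kM^{-j_k-1}.
$$

These equations define the weights by backward recursion. To see that they are nonnegative, we show that $|\lambda_{k+1}|\le M^{j_k}/2$ for all $k$.

This is true for $k=n$, because $|\lambda_N|\le2$. If it is true for some $k$, then (15) gives $\mu_k^\alpha,\mu_k^\beta\ge0$ and $\mu_k^\alpha+\mu_k^\beta\le4j_kM^{j_k}$. For $k\ge1$ we then obtain

$$
|\lambda_k|\le(4j_k^2+4j_k+3)M^{j_k}\le11J^2M^{j_k}\le\tfrac12M^{j_{k-1}},
$$

which completes the induction. All Karush–Kuhn–Tucker conditions hold, so the trajectory is optimal.

*Step 5: Every multiplier is large.* Let $z^t$ be obtained by replacing $\zeta_k$ with $\zeta_k+tr_k$ for $1\le k\le N$. The active rows (12b) remain equalities. For small $t>0$, the only violated row is (12d) at time zero. After scaling to the form (1), its violation is $t\eta r_1/(W+\eta r_1)$. Moreover, $V(z^t)=V^\star-t\Gamma_0+O(t^2)$.

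Take any $y\in\mathcal Y^\star(p)$, and let $y_\circ$ be its entry for that row. From $\mathcal L(z^t,y)\ge V^\star$, letting $t\downarrow0$ and using (17),

$$
y_\circ\ge\frac{\Gamma_0(W+\eta r_1)}{\eta r_1}\ge\frac{2W}{Kr_1\eta}\ge\frac1\eta .\qquad∎
$$
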